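# Matrix Completion with the Conjugate Prior: Inconsistency of the Posterior and Optimality of its Variational Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for matrix completion commonly write the unknown matrix as a product of two Gaussian factors with $K$ columns. They rely on inverse-Gamma variances to switch off the columns that are not needed. Mai and Alquier (2015) asked whether the resulting estimator is minimax-optimal, or even consistent. Later rank-adaptive guarantees require a hyperparameter that vanishes polynomially with the sample size $n$. We show that for fixed hyperparameters the answer is negative. For a $d\times d$ matrix and $K=d$, the posterior mean tends to zero, whatever the true matrix, as long as $d\log d\ll n\ll d^{4/3}$. For $d^{3/2}\le n\le d^2/16$, its risk is at least of order $n^{-1/3}$. Both results hold for the usual posterior and for all tempered ones.

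We then prove a PAC-Bayesian oracle inequality for the mean-field variational approximation of the tempered posterior. With the same prior, its clipped mean reaches the minimax rate up to a logarithm, and the bound does not depend on $K$.

## 1 Introduction

In recommender systems and many other applications, a large matrix has to be recovered from a few noisy entries. This is possible when the matrix has small rank. For a bounded $m_1\times m_2$ matrix of rank $r$, observed at $n$ uniformly drawn positions, the minimax mean squared error is $r(m_1+m_2)/n$ up to a logarithm [11]. The rank is usually unknown, so a good estimator must adapt to it.

Bayesian methods address this by factorizing the matrix as $UV^\top$ with a generous number $K$ of columns, and by learning the variances of the factors [3, 12, 15]. Gaussian factors with inverse-Gamma$(a,b)$ variances are conjugate, which gives an explicit Gibbs sampler and explicit variational updates.

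Mai and Alquier [13] proved a rank-adaptive oracle inequality for a different, non-conjugate prior with $K=\min(m_1,m_2)$. They stated the minimax-optimality, and even the consistency, of the estimator based on the conjugate prior as an open question.

The results obtained since then rely on PAC-Bayesian bounds [4], which also apply to variational approximations [2]. Cottet and Alquier [6] treated binary matrices by evaluating such a bound at a distribution with $r$ active columns and $K-r$ shrunken ones, a device that we use too. For the inverse-Gamma prior, their bound on the Kullback divergence contains a term of order $Knb$. For Gaussian noise, Alquier and Ridgway [1] showed that tempered posteriors and their variational approximations reach the rate
$$\frac{r(m_1+m_2)}{n}$$
up to logarithms, provided that $b$ is a negative power of $n$ and of the dimensions. Neither result gives adaptation with fixed hyperparameters, such as the values $a=1$, $b=1/100$ of the experiments in [13].

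Here, we keep $a$ and $b$ fixed. An unused column of variance $\gamma$ costs about $n\gamma^2$ in the likelihood and $b/\gamma$ in the prior, hence about $n^{1/3}$ at best. The usual argument therefore adds $Kn^{-2/3}$ to the rate.

We show that this reflects a real defect of the posterior. Together, the unused columns act as a large additional noise, and the posterior mean ignores the signal. For the variational approximation, we show that their cost separates from the rest of the objective. It can then be cancelled before any PAC-Bayesian bound is applied.

Pruning by variational methods has been analyzed for fully observed matrices, through an explicit solution [14], and for wide linear networks [19]. Zhang and Gao [18] gave an example, in another model, of a variational approximation that converges faster than the posterior. In wide neural networks, it can instead be the mean-field approximation that ignores the data [5].

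Section 2 defines the model and the estimators. Section 3 deals with the exact posterior and Section 4 with its variational approximation. Section 5 discusses the scope of the results, and all the proofs are gathered in Section 6.

## 2 Notations

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$ and the Kullback divergence is $\mathcal K$. We put $m=m_1+m_2$ and $\varphi(x)=x-1-\log x\ge 0$.

### 2.1 Noisy matrix completion

We observe $n\geq 3$ independent pairs $(X_t,Y_t)$ with
$$Y_t=M^*_{X_t}+\sigma\xi_t .$$
The position $X_t$ has distribution $\Pi$ on $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$, and $\xi_t\sim\mathcal N(0,1)$ is independent of $X_t$. We assume that $\|M^*\|_\infty\le B$, and $[M]$ denotes the matrix $M$ with its entries clipped to $[-B,B]$.

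Let $N_{ij}$ be the number of observations of the cell $(i,j)$, and let
$$\|M\|_\Pi^2=\sum_{i,j}\Pi_{ij}M_{ij}^2,\qquad \|M\|_n^2=\sum_{i,j}N_{ij}M_{ij}^2,\qquad \Xi_{ij}=\sum_{t:X_t=(i,j)}\xi_t .$$
The *degree* of a row or column is the number of observations that it contains.

### 2.2 Bayesian estimation

The prior $\pi_K$ on $(U,V,\gamma)$ is defined as follows. The variances $\gamma_1,\dots,\gamma_K$ are i.i.d. with density proportional to $x^{-a-1}e^{-b/x}$. Given $\Gamma={\rm diag}(\gamma)$, the rows of $U\in\mathbb R^{m_1\times K}$ and $V\in\mathbb R^{m_2\times K}$ are i.i.d. $\mathcal N(0,\Gamma)$. We set $M=UV^\top$.

For $\alpha>0$, put $\beta=\alpha/\sigma^2$ and
$$d\widehat\rho\ \propto\ \exp\Big(-\frac\beta2\sum_{t=1}^n(Y_t-M_{X_t})^2\Big)\,d\pi_K .$$
The usual posterior corresponds to $\alpha=1$ and the tempered posteriors to $\alpha<1$. The experiments of [13] use $\alpha=1/2$. We consider the estimators
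$$\widehat M=\int M\,d\widehat\rho,\qquad \check M=\int [M]\,d\widehat\rho ,$$
with $\widehat M=0$ if the first integral does not exist.

Throughout, $c$ and $C$ are positive constants that depend only on $(a,b,\alpha,\sigma,B)$ and may change from line to line.

### 2.3 Variational Bayes approximation

As in [1, 12], we only impose independence between the blocks of parameters.

**Definition 1.** Let $\widetilde\rho$ be a minimizer of $\mathcal K(\rho,\widehat\rho)$ over all products $\rho=\rho^U\otimes\rho^V\otimes\rho^\gamma$. We put $\widetilde M=\int M\,d\widetilde\rho$.

This problem has a finite-dimensional form. A *configuration* $q$ with $\ell$ columns consists of:

- a Gaussian law $\mathcal N(u_i,\Sigma_i)$ on $\mathbb R^\ell$ for each $i\le m_1$;
- a Gaussian law $\mathcal N(v_j,\Psi_j)$ on $\mathbb R^\ell$ for each $j\le m_2$;
- a positive diagonal matrix $G={\rm diag}(g_1,\dots,g_\ell)$.

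Let $M(q)_{ij}=u_i^\top v_j$ and $\psi(g)=a\,\varphi(b/(ag))$. Define
$$W(q)=\sum_{i,j}N_{ij}\big({\rm tr}\,\Sigma_i\Psi_j+u_i^\top\Psi_ju_i+v_j^\top\Sigma_iv_j\big),$$
$$J(q)=\sum_i\mathcal K\big(\mathcal N(u_i,\Sigma_i),\mathcal N(0,G)\big)+\sum_j\mathcal K\big(\mathcal N(v_j,\Psi_j),\mathcal N(0,G)\big)+\sum_k\psi(g_k),$$
$${\rm pen}(q)=\frac\beta2W(q)+J(q)\ \ge 0 .$$
If the rows of $U$ and $V$ are drawn independently from $q$, then $UV^\top$ has mean $M(q)$, and $W(q)$ is the expectation of $\|UV^\top-M(q)\|_n^2$. Both $M(q)$ and ${\rm pen}(q)$ are additive when configurations are concatenated with block-diagonal covariances.

**Proposition 1.** *A minimizer $\widetilde\rho$ exists. For any minimizer, $\widetilde M=M(q)$, where $q$ minimizes*
$$\frac\beta2\sum_{t=1}^n\big(Y_t-M(q)_{X_t}\big)^2+{\rm pen}(q)\tag{1}$$
*over the configurations with $K$ columns. Moreover, $\Sigma_i\preceq G$ and $\Psi_j\preceq G$ for all $i,j$.*

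## 3 Analysis of the exact posterior

### 3.1 Upper bound

We first record what the method of [1, 6] gives for fixed hyperparameters.

**Proposition 2.** *Let $\alpha<1$ and ${\rm rank}(M^*)\le r$, with $1\le r\le K$. For any $\Pi$,*
$$\mathbb E\|\check M-M^*\|_\Pi^2\le C\Big(\frac{rm\log n}{n}+\frac K{n^{2/3}}\Big).$$

In the rest of this section, $m_1=m_2=d$, the distribution $\Pi$ is uniform, and $K\le d$.

### 3.2 Inconsistency

**Theorem 1.** *Let $a,b,\alpha>0$ be arbitrary. Assume that $d\ge C$ and*
$$Cd\log d\le n\le cKd^{1/3}.$$
*Then, for any $M^*$, with probability at least $1-Cd^{-2/3}$,*
$$\|\widehat M\|_\Pi\le \frac{Cd}n\qquad\text{and}\qquad\|\check M\|_\Pi\le\frac{Cd}n .$$

For $K=d$, the posterior mean thus fails up to sample sizes of order $d^{4/3}$, even at rank one, where $n\gg d\log d$ is enough for other estimators. Together with Proposition 2, the theorem locates the critical number of columns up to logarithms.

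**Corollary 1.** *Let $\alpha<1$, $n=\lceil d\log^2d\rceil$ and $d\to\infty$. Let $M^*$ have rank one and entries $\pm B$.*

- *If $K\le d^{2/3}$, then $\mathbb E\|\check M-M^*\|_\Pi^2\le Cd\log n/n\to0$.*
- *If $K\ge Cd^{2/3}\log^2d$, then $\|\check M-M^*\|_\Pi\to B$ in probability. The same holds for $\widehat M$ and $[\widehat M]$.*

### 3.3 Lower bound on the rate

The defect persists when a constant fraction of the entries is observed.

**Theorem 2.** *Let $a,b,\alpha>0$ be arbitrary. Assume that $d\ge C$ and $Cd\log d\le n\le Kd/16$. Then, for any $M^*$,*
$$\mathbb E\|\widehat M-M^*\|_\Pi^2\ge\frac c{d^2}\min\big(n,\ K^2n^{-1/3}\big).$$
*The same bound holds for $[\widehat M]$ if $\|M^*\|_\infty\le B/2$.*

For $K=d$ and $n\ge d^{3/2}$, the bound is $cn^{-1/3}$. When $n$ is of order $d^2$, it exceeds the rank-one rate $d/n$ by a factor of order $d^{1/3}$.

## 4 PAC analysis of the variational approximation

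We return to general dimensions, a general distribution $\Pi$ and an arbitrary $K\ge1$. Let $p$ be the largest probability that $\Pi$ gives to a single row or column.

**Theorem 3.** *Let $a,b>0$ and $\alpha\in(0,1)$. There are constants $c_0$ and $C$, depending only on $(a,b,\alpha,\sigma,B)$, with the following property. If*
$$p\le \frac{c_0}{n^{1/3}\log^2n},\tag{2}$$
*then, for any $1\le r\le K$ and any matrix $M^\circ$ with ${\rm rank}(M^\circ)\le r$ and $\|M^\circ\|_\infty\le B$,*
$$\mathbb E\big\|[\widetilde M]-M^*\big\|_\Pi^2\le C\Big(\|M^\circ-M^*\|_\Pi^2+\frac{r(m_1+m_2)\log n}n\Big).$$

The estimator does not use $r$, and the bound does not involve $K$. No lower bound on the probabilities $\Pi_{ij}$ is required. For uniform sampling of a large $d\times d$ matrix, (2) holds for all $n\le d^2$.

**Corollary 2.** *Let $\alpha<1$, let $\Pi$ be uniform on a $d\times d$ matrix with $d\geq C$, and let $K=d$ and $n\le d^2$. If $M^*$ has rank $r\ge 1$, then*
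$$\mathbb E\big\|[\widetilde M]-M^*\big\|_\Pi^2\le \frac{Crd\log n}n .$$
*In particular, for $r=1$ and $d\log d\ll n\ll d^{4/3}$, the estimator $[\widetilde M]$ is consistent, while the mean of the distribution that $\widetilde\rho$ approximates tends to zero.*

## 5 Discussion

With $K=\min(m_1,m_2)$, no fixed choice of hyperparameters or temperature makes the conjugate posterior mean minimax-optimal. One can repair it by letting $b$ vanish, as in [1], or by keeping $K$ small, as in Proposition 2. The variational approximation needs neither change.

Theorem 3 concerns the mean of a global minimizer. It does not show that alternating updates find one, and it does not cover $\alpha=1$. For the exact posterior with $K=d$, our lower bounds do not decide whether the rate is optimal between $n=d^{4/3}$ and $n=d^{3/2}$.

## 6 Proofs

We repeatedly use the Donsker–Varadhan inequality (see [4]):
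$$\int f\,d\rho\le\mathcal K(\rho,\nu)+\log\int e^f\,d\nu ,\tag{3}$$
with equality when $d\rho\propto e^fd\nu$.

Proposition 2 and Theorem 3 are trivial if $m>n$, because their losses are at most $4B^2$. Theorems 1 and 2 assume $n\geq m$. We therefore take $m\le n$ throughout. Corollaries 1 and 2 follow by substitution.

### 6.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the standard conjugate updates [1, 12]. Given the other two factors, the unique optimal $\rho^\gamma$ is a product of inverse-Gamma laws with shape $a+m/2$. Put $g_k=1/\int\gamma_k^{-1}d\rho^\gamma$. The unique optimal $\rho^U$ has independent Gaussian rows with covariances
$$\Sigma_i=\Big(G^{-1}+\beta\sum_jN_{ij}\int V_{j\cdot}^\top V_{j\cdot}\,d\rho^V\Big)^{-1}\preceq G ,$$
and likewise for $\rho^V$. So the infimum can be restricted to products of Gaussian rows and such inverse-Gamma laws, and every minimizer has this form.

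For these inverse-Gamma laws, the entropy and the mean of $\log\gamma_k$ both equal $\log g_k$ plus a constant. Hence $\mathcal K(\rho,\pi_K)$ equals $J(q)$ plus a constant, and $\mathcal K(\rho,\widehat\rho)$ equals (1) plus a constant. Finally, (1) is continuous and has compact sublevel sets. ∎

**Lemma 1.** *The following statements hold for every design.*

1. *If ${\rm rank}(M^\circ)\le r$ and $\|M^\circ\|_\infty\le B$, there is a non-random configuration $q^\circ$ with $r$ columns such that $M(q^\circ)=M^\circ$ and ${\rm pen}(q^\circ)\le Crm\log n$.*
2. *There is a non-random configuration with one column and zero means, called the idle column, whose penalty is at most $Cn^{1/3}$.*
3. *For any configuration $q$ with $\ell$ columns, there is a law $\rho_q$ on $(U,V,\gamma)$ under which the rows are drawn independently from $q$, and $\mathcal K(\rho_q,\pi_\ell)\le J(q)+C\ell\log n$.*

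*Proof.* 1. Take the means from the singular value decomposition, so that
$$\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|M^\circ\|_*\le Brm .$$
Take $G=I$ and $\Sigma_i=\Psi_j=I/n$. Then $W\le r+2\|M^\circ\|_*$ and $J=\|M^\circ\|_*+rm\varphi(1/n)/2+r\psi(1)$.

2. Take $g=\Sigma_i=\Psi_j=n^{-1/3}$. The penalty is $\beta n^{1/3}/2+\psi(n^{-1/3})$.

3. Draw each $\gamma_k$ independently and uniformly in $[g_k,(1+1/m)g_k]$. Replacing $G$ by $\Gamma$ increases the sum of the Gaussian divergences by at most $\frac{\ell m}2\log(1+1/m)\le\ell/2$. The divergence between the law of $\gamma_k$ and its prior is at most
$$\log(m/g_k)+(a+1)\log(2g_k)+b/g_k+C\le\psi(g_k)+C\log n .\qquad∎$$

*Proof of Proposition 2.* Let
$$r_n(M)=\frac\beta2\sum_t\big\{(Y_t-M_{X_t})^2-(Y_t-M^*_{X_t})^2\big\}.$$
For a fixed $M$, integrating out the noise gives
$$\mathbb Ee^{-r_n(M)}=\Big(\mathbb E\,e^{-\beta(1-\alpha)(M-M^*)^2_{X_1}/2}\Big)^n\le e^{-cn\|[M]-M^*\|_\Pi^2}.$$
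By (3) and Jensen's inequality,
$$cn\,\mathbb E\|\check M-M^*\|_\Pi^2\le\mathbb E\Big\{\int r_n\,d\widehat\rho+\mathcal K(\widehat\rho,\pi_K)\Big\}.$$
The distribution $\widehat\rho$ minimizes the expression in braces. Replace it by $\rho_q$, where $q$ concatenates $q^\circ$ (for $M^\circ=M^*$) with $K-r$ idle columns. The right-hand side is then at most
$$\mathbb E\,{\rm pen}(q)+CK\log n\le C(rm\log n+Kn^{1/3}).\qquad∎$$

### 6.2 Preliminary results on the exact posterior

Put $D=n/d$. We call the design *regular* if all degrees lie in $[D/2,2D]$. Since $D\ge C\log d$, this has probability at least $1-1/d$ by the Chernoff bound. We fix data with a regular design, and write $\mathbf P$ and $\mathbf E$ for probability and expectation under $\widehat\rho$.

Let $A=U\Gamma^{-1/2}$ and $Z=V\Gamma^{-1/2}$, so that $M=A\Gamma Z^\top$. Under the prior, $A$, $Z$ and $\gamma$ are independent, and $A$ and $Z$ are standard Gaussian matrices.

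For an observed cell, let $y_{ij}$ be $\sqrt{\beta N_{ij}}$ times the average of its observations. Up to a constant factor, the likelihood is
$$\exp\Big(-\frac12\sum_{i,j:N_{ij}>0}\big(y_{ij}-\sqrt{\beta N_{ij}}\,M_{ij}\big)^2\Big).$$
We denote by $\Lambda(\gamma)$ its integral with respect to the prior on $(A,Z)$.

For a row $i$, let $\Omega_i=\{j:N_{ij}>0\}$ and $y_i=(y_{ij})_{j\in\Omega_i}$. Let $H_i$ be the matrix with rows $\sqrt{\beta N_{ij}}\,Z_{j\cdot}\Gamma$ for $j\in\Omega_i$, and put
$$T_i=(I+H_iH_i^\top)^{-1},\qquad Q_i=y_i^\top T_iy_i\le\|y_i\|^2,\qquad\delta_{ik}=(H_i^\top T_iH_i)_{kk}\in[0,1].$$
The formulas of Gaussian linear regression give two facts.

**(F1)** Given $(Z,\gamma)$, the rows of $A$ are independent and Gaussian. Row $i$ has mean $H_i^\top T_iy_i$ and covariance $(I+H_i^\top H_i)^{-1}=I-H_i^\top T_iH_i$. Its mean has squared norm at most $Q_i$, and its projection on any subspace of $\ker H_i$ is standard Gaussian.

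**(F2)** The posterior density of $(Z,\gamma)$ with respect to the prior is proportional to $\prod_i\det(T_i)^{1/2}e^{-Q_i/2}$.

The same facts hold with $A$ and $Z$ exchanged. The corresponding quantities are denoted by $H'_j$ and $Q'_j$.

**Lemma 2.** *Let $h_k(\gamma)=-\gamma_k\,\partial\log\Lambda/\partial\gamma_k$. Then*
$$h_k=d-\mathbf E\big(\|A_{\cdot k}\|^2\mid\gamma\big)=d-\mathbf E\big(\|Z_{\cdot k}\|^2\mid\gamma\big),\tag{4}$$
$$-\|y\|^2\le\mathbf E\Big(\sum_i\delta_{ik}(1-Q_i)\,\Big|\,\gamma\Big)\le h_k\le\mathbf E\Big(\sum_i\delta_{ik}\,\Big|\,\gamma\Big).\tag{5}$$
*For $0\le s\le d/8$, we have $\mathbf E\gamma_{\max}^s<\infty$ and*
$$\mathbf E\,\gamma_k^sh_k=(s-a)\,\mathbf E\gamma_k^s+b\,\mathbf E\gamma_k^{s-1}.\tag{6}$$
*In particular, $\int M\,d\widehat\rho$ exists when $d\ge16$.*

*Proof.* The likelihood depends on $\gamma_k$ only through $\gamma_kA_{\cdot k}$, whose prior given $\gamma$ is $\mathcal N(0,\gamma_k^2I)$. Differentiating this density gives the first equality in (4). The second follows by symmetry.

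By (F1),
$$\mathbf E(A_{ik}^2\mid Z,\gamma)=1-\delta_{ik}+(H_i^\top T_iy_i)_k^2 .$$
The last term lies in $[0,\delta_{ik}Q_i]$ by Cauchy–Schwarz. This gives (5).

A greedy choice yields at least $n/(4D)=d/4$ observed cells in distinct rows and distinct columns. Keep only their factors in the likelihood. Under the prior, these factors are independent given $\gamma$. Let $k$ be such that $\gamma_k=\gamma_{\max}$. The integral over $A_{i\cdot}$ of the factor of the cell $(i,j)$ is at most
$$(1+\beta\gamma_{\max}^2Z_{jk}^2)^{-1/2}\le\big(\sqrt\beta\,\gamma_{\max}|Z_{jk}|\big)^{-1/2}.$$
Since $|Z_{jk}|^{-1/2}$ is integrable, $\Lambda(\gamma)\le\min(1,C/\gamma_{\max})^{d/8}$. This proves the claim on moments. The matrices $A$ and $Z$ have posterior moments of all orders, so $M$ is integrable.

Finally, the derivative of $\gamma_k^{s-a}e^{-b/\gamma_k}\Lambda$ with respect to $\gamma_k$ is
$$\gamma_k^{s-a-1}e^{-b/\gamma_k}\Lambda\cdot(s-a+b/\gamma_k-h_k).$$
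It is integrable, and so is the function itself divided by $\gamma_k$. The boundary terms therefore vanish, and integration gives (6). ∎

Let $\Theta=b\sum_k\gamma_k^{-1}$. By Markov's inequality,
$$\text{at least }K/2\text{ indices }k\text{ satisfy }\gamma_k\ge bK/(2\Theta).\tag{7}$$
We call $\gamma$ *typical* if $\Theta\le2(a+1)n$.

**Lemma 3.** *Let $\Phi=\sum_k\gamma_k^s$ with $0\le s\le d/8$. Then*
$$\mathbf E\big(\Phi\,\mathbf 1\{\gamma\text{ is not typical}\}\big)\le(2/e)^n\,\mathbf E\Phi .$$

*Proof.* Under the prior, $\Theta$ has the Gamma law with shape $aK$ and is independent of $(Z,\Theta\gamma)$. Condition on $(Z,\Theta\gamma)$. Then $H_i=\bar H_i/\Theta$ for fixed matrices $\bar H_i$, and $\Phi$ is proportional to $\Theta^{-s}$.

The functions $\Theta^{-|\Omega_i|}\det(T_i)^{1/2}=\det(\Theta^2I+\bar H_i\bar H_i^\top)^{-1/2}$ and $e^{-Q_i/2}$ are non-increasing in $\Theta$, and $\sum_i|\Omega_i|\le n$. By (F2), under the measure $\Phi\,d\widehat\rho/\mathbf E\Phi$, the conditional density of $\Theta$ is thus the Gamma density with shape $aK+n$, multiplied by a non-increasing function.

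So $\Theta$ is stochastically smaller than this Gamma law. By the Chernoff bound, that law exceeds $2(aK+n)$ with probability at most $(2/e)^{aK+n}$. We conclude with $K\le n$. ∎

### 6.3 Proof of Theorem 1

With probability at least $1-Cd^{-2/3}$, the design is regular and two further properties hold.

- All $N_{ij}$ are at most $3$. Indeed, the union bound for the contrary event is $n^4/d^6\le d^{-2/3}$.
- The part of $y$ in each row or column has squared norm at most $CD$, by the $\chi^2$ tail bound. In particular, $\|y\|^2\le Cn$.

We fix such data and put $\gamma_0=bK/(4(a+1)n)$. If the constant $c$ of the theorem is small enough, then $K\ge d^{2/3}$, $4D^2\le K/4$ and $2D\le K/64$. Moreover, $\beta\gamma_0^2K/D$ is proportional to $K^3d/n^3$, so it can be made larger than any given constant.

*Step 1: all the $Q_i$ are small.* Let $\gamma$ be typical, fix $i$, and condition on $(A,\gamma)$. Let $E$ be the space of vectors that are supported on $\{k:\gamma_k\ge\gamma_0\}$ and belong to $\ker H'_j$ for every $j\in\Omega_i$. By (7),
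$$\dim E\ge K/2-4D^2\ge K/4 .$$
By (F1), the projections on $E$ of the rows $Z_{j\cdot}$, $j\in\Omega_i$, are independent standard Gaussian vectors.

The smallest singular value of a $k\times l$ standard Gaussian matrix, $k\ge l$, exceeds $\sqrt k-\sqrt l-t$ with probability at least $1-e^{-t^2/2}$ [7, Theorem II.13]. Here it exceeds $\sqrt K/4$ with probability at least $1-e^{-K/128}$. Since $\Gamma^2$ dominates $\gamma_0^2$ times the projector on $E$, we then have
$$H_iH_i^\top\succeq\frac{\beta\gamma_0^2K}{16}\,I,\qquad\text{and so}\qquad Q_i\le\frac{CD}{\beta\gamma_0^2K}\le\frac12 .$$
The same argument applies to each $Q'_j$.

Given $(A,\gamma)$, the mean of $Z$ has squared Frobenius norm at most $\sum_jQ_j'$. Its centered part has independent Gaussian rows with covariances at most $I$. By comparison with a standard Gaussian matrix, this part has expected operator norm at most $2\sqrt d$. By Gaussian concentration, the norm exceeds $2\sqrt d+t$ with probability at most $e^{-t^2/2}$.

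Define
$$\mathcal G=\big\{\max_iQ_i\le1/2,\ \ \|Z\|_{\rm op}\le4\sqrt d\,\big\}.$$
We have shown that, for $d\geq C$,
$$\mathbf P(\mathcal G^c\mid\gamma)\le e^{-\sqrt d}\ \text{ for typical }\gamma,\qquad \mathbf E(\|Z\|_{\rm op}^4\mid\gamma)\le Cn^2\ \text{ for all }\gamma.\tag{8}$$

*Step 2: the likelihood pushes the largest variances down.* Let $\gamma$ be typical. Then $\beta\gamma_{\max}^2d\ge\beta\gamma_0^2K\ge1$. On $\mathcal G$, we thus have $1+\|H_i\|_{\rm op}^2\le49\beta\gamma_{\max}^2d$, and
$$\frac12\sum_i\delta_{ik}\ge\frac{\gamma_k^2\sum_{i,j}N_{ij}Z_{jk}^2}{98\,\gamma_{\max}^2d}\ge\frac{x_k}d\|Z_{\cdot k}\|^2,\qquad\text{where }x_k=\frac{D\gamma_k^2}{196\,\gamma_{\max}^2}\le d .$$
Insert this in (5) and use (4). By (8), the terms coming from $\mathcal G^c$ total at most $1$. We obtain $h_k\ge x_k(d-h_k)/d-1$, and therefore
$$h_k\ge x_k/2-1 .\tag{9}$$

*Step 3: no variance is large.* Take $s=\lceil\log_2d\rceil$ and $\Phi=\sum_k\gamma_k^s$. The indices with $\gamma_k<\gamma_{\max}/2$ contribute at most $\gamma_{\max}^s$ to $\Phi$, so the other indices contribute at least $\Phi/2$.

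By (9), $\sum_k\gamma_k^sh_k\ge(cD-1)\Phi$ for typical $\gamma$. For all other $\gamma$, this sum is at least $-Cn\Phi$ by (5). Lemma 3, identity (6) and Hölder's inequality now give
$$(cD-2)\,\mathbf E\Phi\le\mathbf E\sum_k\gamma_k^sh_k\le s\,\mathbf E\Phi+bK^{1/s}(\mathbf E\Phi)^{1-1/s}.$$
As $K^{1/s}\le2$ and $D\ge C\log d$, it follows that
$$\mathbf E\gamma_{\max}^2\le(\mathbf E\Phi)^{2/s}\le C/D^2 .$$

*Step 4: conclusion.* Let $\mu=\mathbf E(M\mid Z,\gamma)=\mathbf E(A\mid Z,\gamma)\,\Gamma Z^\top$. By (F1) and Cauchy–Schwarz,
$$(\mathbf E\|\mu\|_F)^2\le\mathbf E\gamma_{\max}^2\cdot\mathbf E\Big(\|Z\|_{\rm op}^2\sum_iQ_i\Big).$$
The last integrand is at most $8d^2$ on $\mathcal G$. Its integral over $\mathcal G^c$ is at most $1$, by (8) and Lemma 3 with $s=0$. Hence
$$\|\widehat M\|_\Pi\le\mathbf E\|\mu\|_F/d\le C/D .$$

Given $(Z,\gamma)$, each $M_{ij}$ is symmetric about $\mu_{ij}$, and clipping is odd and $1$-Lipschitz. So $|\mathbf E([M]_{ij}\mid Z,\gamma)|\le|\mu_{ij}|$, and the same bound holds for $\check M$. ∎

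### 6.4 Proof of Theorem 2

Each observation repeats an earlier cell with probability at most $n/d^2\le1/16$. So, with probability at least $1/2$, the design is regular and contains at least $n/2$ distinct cells. We fix such a design.

*Step 1: the posterior variance is large for all values of the responses.* For an observed cell, put
$$e_{ij}=\beta N_{ij}\,\mathbf E\,{\rm Var}(M_{ij}\mid Z,\gamma),\qquad {\rm df}=\sum_{i,j} e_{ij}.$$
By (F1), ${\rm df}=\mathbf E\sum_{i,k}\delta_{ik}$. Summing (6) with $s=0$ over $k$ and using (5), we get
$$\mathbf E\Theta\le aK+{\rm df}.\tag{10}$$

Let $x^\top$ be row $j$ of $H_i$, and let $H_-$ consist of the other rows. By (F1) and the Sherman–Morrison formula,
$$e_{ij}=\mathbf E\frac z{1+z},\qquad z=x^\top(I+H_-^\top H_-)^{-1}x .$$
In particular, $e_{ij}\le1$.

Condition on $A$, on $\gamma$, and on all rows of $Z$ except row $j$. Put $\gamma_0=bK/(2\Theta)$. Let $E$ be the space of vectors of $\ker H_j'$ that are supported on $\{k:\gamma_k\ge\gamma_0\}$ and orthogonal to $Z_{j'\cdot}$ for all $j'\in\Omega_i\setminus\{j\}$. By (7), $\dim E\ge K/2-4D\ge K/4$. By (F1), the projection $w$ of $Z_{j\cdot}$ on $E$ is standard Gaussian.

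The vector $f=\Gamma^{-1}w$ lies in $\ker H_-$. Therefore
$$z\ge\frac{(f^\top x)^2}{\|f\|^2}\ge\beta\gamma_0^2\|w\|^2 .$$
By the Paley–Zygmund inequality, $\|w\|^2\ge K/8$ with conditional probability at least $1/12$. Also, $\Theta\le2\mathbf E\Theta$ with probability at least $1/2$. Summing over the cells and using (10),
$${\rm df}\ge cn\min\Big(1,\frac{K^3}{(aK+{\rm df})^2}\Big).$$
Considering separately the cases ${\rm df}\le aK$ and ${\rm df}>aK$, we obtain
$${\rm df}\ge\delta_0:=c\min(n,Kn^{1/3}).$$

*Step 2: from variance to risk.* Let $F$ be $\widehat M$ or $[\widehat M]$. Let $\mathcal R=\mathbb E\|F-M^*\|_F^2$, conditionally on the design. We may assume that $\mathcal R$ is finite.

The derivative $\partial\widehat M_{X_t}/\partial Y_t$ is $\beta$ times the posterior variance of $M_{X_t}$. By the law of total variance, and since $e_{ij}\le 1$,
$$\sum_t\frac{\partial F_{X_t}}{\partial Y_t}\ge\delta_0-\#\{\text{clipped cells}\}.$$
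No cell is clipped if $F=\widehat M$. Otherwise, each clipped cell has error at least $B/2$, so their expected number is at most $4\mathcal R/B^2$.

Each $F_{X_t}$ is absolutely continuous and non-decreasing in $Y_t$. Stein's identity $\mathbb E\,\xi f(\xi)=\mathbb Ef'(\xi)$ [10] therefore applies, and gives
$$\sigma(\delta_0-4\mathcal R/B^2)\le\mathbb E\langle\Xi,F-M^*\rangle\le\sqrt{n\mathcal R}.$$
Thus $\mathcal R\ge c\min(\delta_0,\delta_0^2/n)\ge c\,\delta_0^2/n$. Dividing by $d^2$ and averaging over the design completes the proof. ∎

### 6.5 Proof of Theorem 3

We start with two deterministic lemmas. In both, all degrees are at most $\Delta$, and the numbers $\tau>0$ and $\epsilon\in(0,1/2]$ satisfy
$$\beta\tau^2\Delta\le\epsilon^2.\tag{11}$$
For a set $S$ of columns, $q_S$ denotes the marginal configuration on $S$. We write $q^0_S$ for the same configuration with its means set to zero.

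**Lemma 4.** *Let $q$ satisfy $\Sigma_i\preceq G$ and $\Psi_j\preceq G$ for all $i,j$. Partition its columns into $L$ and $S$, with $g_k\le\tau$ for $k\in S$. Then*
$${\rm pen}(q)\ge{\rm pen}(q_S^0)+(1-\epsilon)\Big({\rm pen}(q_L)+\frac{\|M(q_S)\|_*}\tau\Big).$$

The coefficient of ${\rm pen}(q^0_S)$ is exactly $1$. This will allow us to cancel that term, however large it is.

*Proof.* Define
$$I_S=\sum_{k\in S}\frac{\sum_iu_{ik}^2+\sum_jv_{jk}^2}{2g_k}\ \ge\ \frac{\|M(q_S)\|_*}\tau .$$
Let $O_i=\Sigma_{i,SS}^{-1/2}\Sigma_{i,SL}\Sigma_{i,LL}^{-1/2}$, and define $O'_j$ from $\Psi_j$ in the same way. These matrices have operator norm less than $1$. We have
$$\det\Sigma_i=\det\Sigma_{i,LL}\,\det\Sigma_{i,SS}\,\det(I-O_iO_i^\top),\qquad-\log\det(I-O_iO_i^\top)\ge\|O_i\|_F^2,$$
and likewise for $\Psi_j$. Hence
$$J(q)\ge J(q_L)+J(q_S^0)+I_S+\frac12\sum_i\|O_i\|_F^2 .\tag{12}$$

We now bound the terms of $W(q)$ for one pair $(i,j)$, dropping these indices. Since $\Psi_{SS}\preceq G_{SS}$,
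$$u^\top\Psi u\ge(1-\epsilon)u_L^\top\Psi_{LL}u_L-\frac1\epsilon u_S^\top\Psi_{SS}u_S\ge(1-\epsilon)u_L^\top\Psi_{LL}u_L-\frac{\tau^2}\epsilon\sum_{k\in S}\frac{u_k^2}{g_k}.$$
The term $v^\top\Sigma v$ is treated in the same way. Next,
$${\rm tr}\,\Sigma\Psi={\rm tr}\,\Sigma_{LL}\Psi_{LL}+{\rm tr}\,\Sigma_{SS}\Psi_{SS}+2\,{\rm tr}\big(\Sigma_{SS}^{1/2}\,O\,\Sigma_{LL}^{1/2}\Psi_{LL}^{1/2}\,O'^\top\Psi_{SS}^{1/2}\big).$$
The last term has absolute value at most
$$2\tau\|O\|_F\sqrt{{\rm tr}\,\Sigma_{LL}\Psi_{LL}}\le\epsilon\,{\rm tr}\,\Sigma_{LL}\Psi_{LL}+\frac{\tau^2}\epsilon\|O\|_F^2 .$$
Summing with weights $\beta N_{ij}/2$ gives
$$\frac\beta2W(q)\ge(1-\epsilon)\frac\beta2W(q_L)+\frac\beta2W(q_S^0)-\frac{\beta\tau^2\Delta}\epsilon\Big(I_S+\frac12\sum_i\|O_i\|_F^2\Big).$$
It remains to add (12) and use (11). ∎

**Lemma 5.** *If $q$ has $\ell$ columns and $g_k>\tau$ for all $k$, then ${\rm pen}(q)\ge\ell\beta n\tau^2/12$.*

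*Proof.* We may assume $\ell\geq1$. Put $x_i=\det(G^{-1}\Sigma_i)^{1/\ell}$ and $x'_j=\det(G^{-1}\Psi_j)^{1/\ell}$. By the inequality of arithmetic and geometric means, ${\rm tr}\,\Sigma_i\Psi_j\ge\ell\tau^2x_ix_j'$. By the same inequality, the divergences attached to $i$ and $j$ in $J(q)$ are at least $\ell\varphi(x_i)/2$ and $\ell\varphi(x'_j)/2$.

Since the degrees are at most $\Delta\le1/(\beta\tau^2)$,
$${\rm pen}(q)\ge\frac{\ell\beta\tau^2}2\sum_{i,j}N_{ij}\big\{x_ix_j'+\varphi(x_i)+\varphi(x_j')\big\}.$$
If $x_i,x'_j\ge1/2$, the expression in braces is at least $1/4$. Otherwise, it is at least $\varphi(1/2)>1/6$. ∎

*Proof of Theorem 3.* Let $X_{n+1},\dots,X_{2n}$ be further independent draws from $\Pi$. Put
$$\Delta=12np\log n,\qquad\omega=2\sqrt{\Delta\log n},\qquad\tau=\frac\epsilon{\sqrt\beta\,\omega},\qquad\eta=\frac{1-\sqrt\alpha}4 ,$$
where $\epsilon\le\eta$ is chosen in Step 3. Condition (11) holds.

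Since $np\ge1$, the Chernoff bound shows that all degrees in the sample of size $2n$ are at most $\Delta$, with probability at least $1-1/n$. For any design with degrees at most $\Delta$, the bound on matrix Gaussian series [16, Theorem 4.1.1] states that
$$\mathbb E\|\Xi\|_{\rm op}\le\sqrt{2\Delta\log m},\qquad\mathbb P(\|\Xi\|_{\rm op}\ge s)\le me^{-s^2/(2\Delta)}.\tag{13}$$
Let $\mathcal E$ be the event that these degrees are at most $\Delta$ and that $\|\Xi\|_{\rm op}\le\omega$. Then $\mathbb P(\mathcal E^c)\le2/n$. We work on $\mathcal E$.

*Step 1: cancellation of the unused columns.* Let $q$ be the configuration of Proposition 1. Let $L=\{k:g_k>\tau\}$, let $S$ be its complement, and put
$$\ell=|L|,\qquad P={\rm pen}(q_L),\qquad R=M(q_S),\qquad \mathcal L=\frac\beta2\|\widetilde M-M^*\|_n^2 .$$
Let $w=1+\lfloor\sqrt\beta\,\omega\|R\|_*\rfloor$, so that $\|R\|_*/\tau\ge(w-1)/\epsilon$.

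Choose $S'\subseteq S$ with $K-\max(\ell,r)$ elements. Lemma 4, applied to $q^0_S$, gives ${\rm pen}(q^0_{S'})\le{\rm pen}(q_S^0)$. Concatenate $q^\circ$, $q^0_{S'}$ and $(\ell-r)_+$ idle columns. The result has $K$ columns and mean $M^\circ$, and its penalty is at most
$${\rm pen}(q^0_S)+Crm\log n+C\ell n^{1/3}.$$

Compare the values of (1) at $q$ and at this configuration, and apply Lemma 4 to $q$. The term ${\rm pen}(q_S^0)$ cancels, leaving
$$\mathcal L+(1-\epsilon)\Big(P+\frac{w-1}\epsilon\Big)\le\beta\sigma\langle\Xi,\widetilde M-M^*\rangle+C\ell n^{1/3}+\mathcal O ,\tag{14}$$
where
$$\mathcal O=\frac\beta2\|M^\circ-M^*\|_n^2+\beta\sigma\,|\langle\Xi,M^\circ-M^*\rangle|+Crm\log n .$$
By Lemma 5 and assumption (2), we also have
$$\ell n^{1/3}\le576\,c_0\,\epsilon^{-2}P .\tag{15}$$

*Step 2: a reference distribution that does not involve $K$.* Write $\|M\|_{2n}^2=\sum_{t\le2n}M_{X_t}^2$. For an integer $k\ge1$, let
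$$\mathcal B_k=\{M:\sqrt\beta\,\omega\|M\|_*\le k\}.$$
By (13), applied to the sample of size $2n$, the set $\{\sqrt\beta(M_{X_t})_{t\le2n}:M\in\mathcal B_k\}$ has Gaussian width at most $k$.

Sudakov's inequality [17, Section 7.4] states that a set of Gaussian width at most $k$ has an $s$-net of log-cardinality at most $Ck^2/s^2$. Taking $s^2=k$, we get a set $\mathcal N_k\subset\mathcal B_k$ with $\log|\mathcal N_k|\le Ck$, such that each $M\in\mathcal B_k$ satisfies $\beta\|M-M'\|_{2n}^2\le k$ for some $M'\in\mathcal N_k$. We choose $\mathcal N_k$ as a function of the unordered sample $X_1,\dots,X_{2n}$, and take $\mathcal N_k=\{0\}$ if some degree exceeds $\Delta$.

Let $\nu$ be the law of the sum of two independent random matrices:

- the product $UV^\top$ under $\pi_l$, where $l\ge0$ is drawn with probability $2^{-l-1}$;
- a uniform element of $\mathcal N_k$, where $k\ge1$ is drawn with probability $2^{-k}$.

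Since $R\in\mathcal B_w$, there is $R'\in\mathcal N_w$ with $\beta\|R-R'\|^2_{2n}\le w$. Let $\rho$ be the law of $UV^\top+R'$ when the rows are drawn independently from $q_L$. Its mean is $\widetilde M+R'-R$.

By Lemma 1 and the data-processing inequality,
$$\mathcal K(\rho,\nu)\le J(q_L)+C(\ell\log n+w).\tag{16}$$
The bias–variance decomposition gives
$$\frac\beta2\int\|M-M^*\|_n^2\,d\rho\le(1+\eta)\mathcal L+\frac\beta2W(q_L)+\frac w\eta .\tag{17}$$

*Step 3: control of the noise.* Define
$$\zeta=\log\int\exp\Big(\sqrt\beta\langle\Xi,M-M^*\rangle-\frac\beta2\|M-M^*\|_n^2\Big)d\nu .$$
As $\nu$ does not depend on the noise, $\mathbb Ee^\zeta=1$, and so $\mathbb E\zeta_+\le1$.

Note that $\sqrt\beta\langle\Xi,R-R'\rangle\le2w$ and $\beta\sigma=(1-4\eta)\sqrt\beta$. Applying (3) to $\rho$ and $\nu$, and then (16) and (17), we obtain
$$\beta\sigma\langle\Xi,\widetilde M-M^*\rangle\le(1-3\eta)(\mathcal L+P)+C(\ell\log n+w)+\zeta_+ .$$
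Insert this in (14). For a constant $C_1$ that depends on neither $\epsilon$ nor $c_0$,
$$2\eta(\mathcal L+P)+\frac{w-1}{2\epsilon}\le C_1(w+\ell n^{1/3})+\mathcal O+\zeta_+ .$$

We first choose $\epsilon\le\eta$ such that $1/(2\epsilon)\ge C_1+1$. We then choose $c_0$ such that (15) gives $C_1\ell n^{1/3}\le\eta P$. It follows that
$$\mathcal L+P+w+\ell\log n\le C(\mathcal O+\zeta_+).\tag{18}$$

*Step 4: from the sample to $\Pi$.* We use a PAC-Bayesian bound with an exchangeable prior, as in [4]. Let $f(z)=\min(z^2/(4B^2),1)$ and $f_t(M)=f\big((M-M^*)_{X_t}\big)$. For $x,x'\in[0,1]$,
$$\frac12\big(e^{(x'-2x)/3}+e^{(x-2x')/3}\big)=e^{-(x+x')/6}\cosh\frac{x-x'}2\le1 .$$
Neither $\nu$ nor the law of the design changes when $X_t$ and $X_{n+t}$ are exchanged. Consequently,
$$\zeta'=\log\int\exp\Big(\frac13\sum_{t=1}^n(f_{n+t}-2f_t)\Big)d\nu$$
satisfies $\mathbb Ee^{\zeta'}\le1$. By (3) and (16)–(18),
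$$\sum_{t=1}^n\int f_{n+t}\,d\rho\le C(\mathcal O+\zeta_++\zeta'_+).\tag{19}$$

Under $\rho$, each entry $z$ of $M-M^*$ is a polynomial of degree at most two in Gaussian variables. Hypercontractivity gives $\int z^4d\rho\le81(\int z^2d\rho)^2$ [8, Theorem 5.10]. By the Paley–Zygmund inequality [9], $z^2\ge\frac12\int z^2d\rho$ with probability at least $1/324$. Hence
$$f\Big(\int z\,d\rho\Big)\le648\int f(z)\,d\rho .$$

The mean of $\rho$ differs from $\widetilde M$ by $R'-R$, and $\beta\|R-R'\|_{2n}^2\le w$. We also have $f(z+z')\le2f(z)+2f(z')$ and $([\widetilde M]-M^*)_{X_t}^2\le4B^2f_t(\widetilde M)$. With (18) and (19), this shows that on $\mathcal E$,
$$\sum_{t=1}^n\big([\widetilde M]-M^*\big)^2_{X_{n+t}}\le C(\mathcal O+\zeta_++\zeta'_+).$$

Outside $\mathcal E$, the left-hand side is at most $4B^2n$. Since $X_{n+1},\dots,X_{2n}$ are independent of $\widetilde M$, taking expectations gives
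$$n\,\mathbb E\big\|[\widetilde M]-M^*\big\|_\Pi^2\le C(\mathbb E\mathcal O+1)\le C\big(n\|M^\circ-M^*\|_\Pi^2+rm\log n\big).\qquad∎$$
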